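# Almost Spectral Polytopes Are Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state space is spectral if all orthogonal decompositions of each state have the same weights. It is shown that a polytope which is not a simplex misses this property by a margin that depends neither on its dimension nor on its number of vertices. Some state has two orthogonal decompositions whose spectra are more than $1/8$ apart in $\ell_1$, and some state has two whose entropies differ by more than $1/10$ bit. The entropy bound is optimal within a factor ten in every dimension $d\ge2$. There is also an absolute constant $K_0>1$ such that no continuous strictly convex function on such a polytope generates a regret that is local up to the factor $K_0$. Regular polygons show that the corresponding statement about sufficiency is false.

## Introduction

Before entropy can be maximized it has to be defined. In classical and quantum theory one writes a state as a mixture of orthogonal pure states and takes the Shannon entropy of the weights. This makes sense because the weights do not depend on the chosen mixture. Harremoës [1] defined orthogonal decompositions in any finite dimensional compact convex set and called the set *spectral* if their weights are unique. He argued that, when there are at least three orthogonal states, a regret function satisfying sufficiency or the related condition of locality must be logarithmic, and that the set must then be spectral. On probability simplices the logarithm had been derived from sufficiency by Jiao et al. [2]. These conditions are exact identities. We ask whether they still restrict the state space when they hold only up to a fixed tolerance.

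Polytopes are the natural test case, since every state space is a limit of polytopes. Several exact obstructions are known. Barnum et al. [3] proved that the minimal mixing entropy is not concave on any polytope other than a simplex. Takakura [4] proved that the triangle is the only regular polygon with a consistent entropy of mixing for perfectly distinguishable states. Barnum and Hilgert [5] classified the strongly symmetric state spaces in which every state is a mixture of perfectly distinguishable pure states, and the only polytopes among them are the simplices.

The closest approximate result is due to Pfister and Wehner [6]. They showed that every polytope other than a simplex violates a principle about measurement disturbance by some positive amount. Their amount depends on the polytope, and they point out that it therefore cannot exclude all such polytopes at any finite precision. For spectrality and locality we know of no earlier bound that is uniform over polytopes. Compactness gives none, because polytopes may approach a ball or a simplex, both of which are spectral, and because the dimension may grow.

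We prove uniform bounds. On every polytope that is not a simplex, the spectrum is ambiguous by more than $1/8$ (Theorem 8) and the entropy by more than $1/10$ bit (Theorem 9). Every regret function with a continuous generator deviates from the logarithmic value by more than $1/200$ bit on some orthogonal mixture (Theorem 14). If the generator is also strictly convex, locality fails by an absolute factor, whose value we do not compute (Theorem 15). Thus refining a polyhedral approximation of the Bloch ball never makes it nearly spectral. Examples show how far this goes: the entropy bound has the right order, there is no such margin for general convex sets, and there is none for sufficiency.

All four theorems come from one geometric statement. To each facet we attach the vertex farthest from it. If overlapping orthogonal decompositions nearly agree, these vertices must follow one of three patterns around each face of codimension three. The patterns are combinatorial, so they can be joined over the whole boundary without any accumulation of error.

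## Orthogonal decompositions in polytopes

We use the terminology of [1]. The state space $C$ is a polytope of dimension $d$ in the hyperplane $\mathrm{Tr}=1$ of $\mathbb R^{d+1}$. A *test* is a linear functional with values in $[0,1]$ on $C$. Two states are *orthogonal* if the smallest face containing both has a test that equals $0$ at one and $1$ at the other. An *orthogonal decomposition* is a mixture of pairwise orthogonal vertices. Its *spectrum* is the decreasing list of its weights, padded with zeros.

For a nonnegative vector $p$ indexed by vertices we write $\bar p=\sum_r p_r\,r$ and $|p|=\sum_r p_r$. Faces are identified with their vertex sets. Facets and ridges are the faces of dimension $d-1$ and $d-2$.

Two states of a face are orthogonal in that face exactly when they are orthogonal in $C$. A polytope that is not a simplex may therefore be replaced, in all our theorems, by a face of least dimension that is not a simplex. *Throughout this section $d\ge2$, all proper faces of $C$ are simplices, and $0<\theta<1/3$.*

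**Definition 1.** Let $\phi$ be a test that attains both $0$ and $1$, and let $S_i$ be the set of vertices where $\phi=i$. Then $S=S_0\cup S_1$ is the *cell* of $\phi$. Two states form a *basic pair* in $S$ if one is a mixture of $S_0$ and the other a mixture of $S_1$, or if they are mixtures of disjoint subsets of the same $S_i$.

Since $S_0$ and $S_1$ are simplex faces, basic pairs are orthogonal. In particular, every probability vector on a cell is an orthogonal decomposition.

**Theorem 2.** *If $C$ is not a simplex, then there are cells $S,T$ with a common vertex, possibly equal, for which one of the following holds.*

**(A)** *There are probability vectors $p$ on $S$ and $q$ on $T$ such that $\bar p=\bar q$ and*
$$\sum_{r\in S\cap T}|p_r-q_r|>\theta .$$

**(B)** *There are probability vectors $p,p'$ on $S$ and $q,q'$ on $T$ with $\bar p=\bar q$ and $\bar p'=\bar q'$, distinct vertices $x_1,x_2\in S$, a vertex $w\in T$ and a number $\alpha\in[0,\theta]$ such that*
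$$p_{x_2}=0,\qquad p'_{x_1}=p'_{x_2}=\frac{1-\alpha}{2},\qquad q_w\ge1-\theta,\qquad q'_w\ge1-2\theta+\alpha .$$

In (A) the two cells disagree about the weights of vertices they share. In (B) two states are well separated in one cell and almost equal in the other.

For a facet $X$ let $\phi_X$ be the test that vanishes on $X$ and has maximum $1$. A vertex where $\phi_X=1$ is an *apex* of $X$. A *fold* is a quadruple $(G,t,v,u)$ with the following properties.

- $G$ is a ridge, and $G\cup\{v\}$ is a facet with apex $t$.
- Some test has $S_0=G$ and $S_1=\{t,u\}$.
- Modulo $\operatorname{span}G$ we have $u=at+bv$ with $a\ge0$ and $b>0$.

Write $x\approx y$ if $|\phi(x)-\phi(y)|\le\theta$ for all tests $\phi$. We call $C$ *$\theta$-tight* if all cells are linearly independent and $u\approx v$ in every fold. In that case a cell has at most $d+1$ vertices, so each facet $X$ has a unique apex $t_X$.

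**Lemma 3.** *If no two cells satisfy* (A), *then $C$ is $\theta$-tight.*

**Proof.** A linear dependence in a cell gives two probability vectors with disjoint supports and the same barycenter. This is (A) with $S=T$.

In a fold we have $u=at+bv+\sum_{r\in G}c_r r$. Move the negative terms to the left and normalize. We get probability vectors $q$ on $G\cup\{u\}$ and $p$ on $G\cup\{t,v\}$ with $\bar p=\bar q$, whose supports are disjoint within $G\cup\{t\}$. They live on two cells that both contain $G\cup\{t\}$, so $(1-p_v)+(1-q_u)\le\theta$. Every test satisfies $|\phi(\bar p)-\phi(v)|\le1-p_v$ and $|\phi(\bar q)-\phi(u)|\le1-q_u$. Hence $u\approx v$. ∎

**Lemma 4.** *Let $C$ be $\theta$-tight, and let $G\cup\{v_0\}$ and $G\cup\{v_1\}$ be adjacent facets with apexes $t_0\ne t_1$. Then $(G,t_0,v_0,t_1)$ and $(G,t_1,v_1,t_0)$ are folds. In particular $t_1\approx v_0$ and $t_0\approx v_1$.*

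**Proof.** Let $\phi_0,\phi_1$ be the tests of the two facets. The map $\pi=(\phi_0,\phi_1)$ has kernel $\operatorname{span}G$. It sends $C$ onto a polygon in $[0,1]^2$ with unique rightmost point $\pi(t_0)$ and unique highest point $\pi(t_1)$.

Follow the boundary counterclockwise from $\pi(t_0)$ to $\pi(t_1)$. Each edge on the way is given by $a\phi_0+b\phi_1=1$ with $a,b>0$. This functional is a test, so $a,b\le1$. It has $S_0=G$, so by independence $S_1$ has exactly two vertices. Let these be $t_0,u$ for the first edge and $u',t_1$ for the last.

The point $\pi(u)$ lies above and to the left of $\pi(t_0)$, and $\pi(v_0)$ lies on the positive vertical axis. Hence $(G,t_0,v_0,u)$ is a fold, and $\phi_0(u)\le\theta$. In the same way $(G,t_1,v_1,u')$ is a fold, and $\phi_1(u')\le\theta$. If the path had more than one edge, then $\phi_1(u)\le\phi_1(u')$, and the first edge would give $1=a\phi_0(u)+b\phi_1(u)\le2\theta$. Therefore $u=t_1$ and $u'=t_0$. ∎

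Now let $G$ be a face with $d-2$ vertices, empty if $d=2$. Modulo $\operatorname{span}G$, the cone generated by $C$ is the cone over a convex polygon, the *link* of $G$ (see [7]). The edges of the link correspond to the facets containing $G$. Its corners correspond to the vertices $y$ for which $G\cup\{y\}$ is a ridge. We label each edge by the apex of its facet. If the labels are not all equal, they cut the boundary into maximal paths of constant label, called *runs*.

**Lemma 5.** *If $C$ is $\theta$-tight, then every link has only one label, or is a triangle with three labels, or consists of two runs with at least two edges each.*

**Proof.** Assume that there is more than one label. Orient the link, and write $y^-$ and $y^+$ for the corners before and after $y$. Take a run from $y$ to $z$ with label $t$. Let the next run go from $z$ to $x$ with label $t'$. Lemma 4 gives
$$y^-\approx t\approx z^+,\qquad z^-\approx t'\approx x^+ .$$
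Let $\phi$ and $\phi'$ be the tests of the edges $[z^-,z]$ and $[z,z^+]$. Then
$$\phi(y^-)\ge1-\theta>2\theta\ge\phi'(y^-),\qquad \phi'(x^+)\ge1-\theta>2\theta\ge\phi(x^+).$$
In particular neither $y^-$ nor $x^+$ equals $z$.

The line $\phi=\phi'$ passes through $z$ and separates $z^+$ from $z^-$. Going round from $z^+$ to $z^-$, we therefore meet all corners with $\phi>\phi'$ before those with $\phi<\phi'$. Thus $x^+$ comes after $y^-$. The run that starts at $z$ ends at $y$ at the latest, so $x=y$ or $x=y^-$.

If $x=y$, there are two runs, and the second has at least two edges because $y^-\ne z$. If $x=y^-$, there are three runs, and the one preceding ours is a single edge. Since the first run was arbitrary, the lemma follows. ∎

**Lemma 6.** *Assume that no two cells satisfy* (A). *If a link consists of two runs and one of them has at least three edges, then two cells with a common vertex satisfy* (B).

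**Proof.** Let the long run in the link of $G$ be $y,x_1,\dots,x_m,z$, where $m\ge2$. Let $t$ be its label and $w$ the other label, and put $R=G\cup\{t\}$. Adding two consecutive corners of the run to $R$ gives a cell. By Lemma 4, $R\cup\{y,w\}$ and $R\cup\{w,z\}$ are also cells. Each of these cells spans a sector in the plane $\mathbb R^{d+1}/\operatorname{span}R$.

The vertex $t$ represents a point of the link that lies on no edge of its run, and rays in this plane are directions seen from that point. Hence the rays of $y,x_1,\dots,x_m,z$ turn in one direction through less than a full turn. By Lemma 4, $w$ is on the same side of the line through $y$ as $x_1$, and on the same side of the line through $z$ as $x_m$. So the sectors $(y,w)$ and $(w,z)$ turn in the same direction as the run. Each is less than a half turn, so together they cover the same angle as the run.

It follows that $x_1+x_2$ lies in the sector $(y,w)$ or $x_{m-1}+x_m$ lies in the sector $(w,z)$. By symmetry assume the former. Put
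$$S=R\cup\{x_1,x_2\},\qquad T=R\cup\{y,w\}.$$
As in Lemma 3, a ray common to the two sectors gives probability vectors on $S$ and $T$ with the same barycenter and with disjoint supports within $R$. Let $p,q$ come from the ray of $x_1$, and let $p',q'$ come from the ray of $x_1+x_2$.

We have $p_{x_2}=0$, so $p$ also lives on the cell $R\cup\{y,x_1\}$. This cell shares $R\cup\{y\}$ with $T$. Since (A) fails, $q_w\ge1-\theta$.

Let $\alpha$ and $\beta$ be the weights that $p'$ and $q'$ give to $R$. Then $p'_{x_1}=p'_{x_2}=(1-\alpha)/2$, and $\alpha+\beta\le\theta$ because (A) fails. The ray of $x_1+x_2$ lies between those of $x_1$ and $w$, so
$$\frac{q'_w}{q'_w+q'_y}\ge\frac{q_w}{q_w+q_y}\ge1-\theta .$$
Therefore $q'_w\ge(1-\beta)(1-\theta)\ge1-2\theta+\alpha$. ∎

**Proof of Theorem 2.** Assume that neither (A) nor (B) occurs. By Lemmas 3, 5 and 6, each link has one label, or is a triangle with three labels, or is a quadrilateral with two runs of two edges.

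For a facet $X$, let $A(X)$ be the set of apexes of $X$ and of the facets adjacent to it. Let $Y(X)$ be the union of the symmetric differences $X\triangle X'$ over the adjacent facets with $t_{X'}\ne t_X$. Suppose we form these sets using only the two neighbours of an edge within one link. In each of the three patterns the result is the same for all edges of that link.

If $X$ and $X'$ are adjacent, every neighbour of $X$ is its neighbour in the link of some $G\subset X\cap X'$, and the same holds for $X'$. Taking unions over these links gives $A(X)=A(X')$ and $Y(X)=Y(X')$. The adjacency graph of the facets is connected. Hence $A(X)$ is always the set $A$ of all apexes, and $Y(X)$ is a fixed set $Y$.

We have $A\subseteq Y$. Indeed, any $t\in A$ lies in some facet $X$. Since $t\ne t_X$, it is the apex of an adjacent facet $X'$, and so $t\in X\triangle X'$.

Now let $X$ be any facet and let $t\in A\setminus\{t_X\}$. Then $t$ is the apex of an adjacent facet, so $\phi_X(t)\le\theta$ by Lemma 4. The same lemma gives $\phi_X\ge1-\theta$ on $Y(X)\setminus X$. As $t\in Y(X)$, we get $t\in X$. Thus
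$$A\subseteq X\cup\{t_X\}\quad\text{for every facet }X. \tag{1}$$

If $A$ had $d+1$ elements, (1) would make $C$ a simplex. So the affine hull $L$ of $A$ has dimension less than $d$. No facet contains $A$, so $L$ meets the relative interior of $C$. By (1) the tests $\phi_X$ include all barycentric coordinates on $L$, so $L\cap C=\operatorname{conv}A$.

Project $C$ along $L$. The image is a polytope $B$ of positive dimension, in which $L$ becomes a relative interior point $o$. We split $o$ by the extremal argument of [8, Theorem 1]. Among the tests on $B$ with maximum $1$, let $\chi$ minimize $\lambda=\chi(o)$. Then $0<\lambda\le1/2$. Choose $b\in B$ with $\chi(b)=1$. Every test is nonnegative on $o-\lambda b$, so $o=\lambda b+(1-\lambda)b'$ for some $b'\in B$, and $\chi(b')=0$.

Lift $b,b'$ to states $s,s'\in C$, and regard $\chi$ as a test on $C$ with cell $S$. Since $\chi=\lambda$ on $A$, the sets $S$ and $A$ are disjoint. The state $\lambda s+(1-\lambda)s'$ has a decomposition $p$ on $S$ that gives weight $1-\lambda\ge1/2$ to $S_0$. It lies in $L\cap C$, so it also has a decomposition $q$ on $A$. Choose a facet $X\supseteq S_0$. By (1) the cell $T=X\cup\{t_X\}$ contains both $S_0$ and $A$. Then $S$ and $T$ satisfy (A), a contradiction. ∎

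In the plane, Lemmas 4 and 5 already suffice.

**Proposition 7.** *A $\theta$-tight polygon is a triangle.*

**Proof.** The polygon is its own link. It has more than one label, since a vertex cannot be the apex of an edge containing it. Suppose there are two runs, with labels $t$ and $w$. Each label is an inner corner of the other run, so $t$ and $w$ are not adjacent. But $\{t,w\}$ is an edge by Lemma 4. Lemma 5 leaves only the triangle. ∎

## Ambiguity of spectrum and entropy

Alternative (A) does not itself separate the spectra, since $p$ may be a permutation of $q$. We separate them by adding weight to the shared vertices.

Subtract $\min(p_r,q_r)$ from both vectors at each $r\in S\cap T$, and call the results $\tilde p$ and $\tilde q$. Their restrictions $a$ and $b$ to $S\cap T$ have disjoint supports, and
$$\sigma=|a|+|b|>\theta .$$
For every $z\ge0$ on $S\cap T$, the vectors $\tilde p+z$ and $\tilde q+z$ are orthogonal decompositions of one positive element, whose trace is at most $1+|z|$. We keep this notation whenever (A) is used.

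**Theorem 8.** *In every polytope that is not a simplex, some state has two orthogonal decompositions whose spectra have $\ell_1$-distance greater than $1/8$.*

**Proof.** Assume the contrary and apply Theorem 2 with $\theta=1/5$. In case (B), the largest entry of $p'$ is at most $1/2$ and the largest entry of $q'$ is at least $3/5$. The two spectra are then at distance at least $1/5$, a contradiction.

In case (A), let $\psi$ be the continuous function on $[0,\infty)$ with $\psi(0)=0$ and slope $(-1)^n$ on $[2^n,2^{n+1}]$ for every $n\in\mathbb Z$. Put
$$\Delta(z)=\sum_r\psi(\tilde p_r+z_r)-\sum_r\psi(\tilde q_r+z_r).$$
Each sum is unchanged by sorting and $\psi$ is $1$-Lipschitz, so $|\Delta(z)|\le(1+|z|)/8$.

For each shared vertex with $\sigma_r=a_r+b_r>0$, choose $n$ with $\sigma_r\le2^n<2\sigma_r$. The increment $\psi(z_r+\sigma_r)-\psi(z_r)$ equals $\sigma_r$ for one of the choices $z_r=2^n$, $z_r=2^{n+1}$, and $-\sigma_r$ for the other. Choosing separately at each vertex, we obtain $z$ and $z'$ with $\Delta(z)-\Delta(z')=2\sigma$ and $|z|+|z'|\le6\sigma$. Hence $2\sigma\le(2+6\sigma)/8$. This says $\sigma\le1/5$, a contradiction. ∎

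From now on logarithms are to base 2, $H$ is the Shannon entropy and $h$ is the binary entropy function. The entropy is ambiguous too, and assigning energies to the pure states does not repair this.

**Theorem 9.** *Let $C$ be a polytope that is not a simplex, and let $E$ be any real function on its vertices. Then some state has orthogonal decompositions $p$ and $q$ with $|W(p)-W(q)|>1/10$, where*
$$W(p)=\sum_r p_r\bigl(E(r)+\log p_r\bigr).$$
*In particular, some state has two orthogonal decompositions whose entropies differ by more than $1/10$ bit.*

**Proof.** Assume the contrary and apply Theorem 2 with $\theta=1/19$.

In case (A), put $\Delta(z)=W(\tilde p+z)-W(\tilde q+z)$. The two vectors have the same total weight, so normalizing gives $|\Delta(z)|\le(1+|z|)/10$. Let
$$\kappa=16\log16-15\log15>5.39 .$$
Direct substitution gives $\Delta(15a)=\Delta(0)+\kappa|a|$ and $\Delta(15b)=\Delta(0)-\kappa|b|$. Hence $\kappa\sigma\le(2+15\sigma)/10$. This implies $\sigma\le0.2/3.89<1/19$, a contradiction.

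In case (B) we use the Jensen–Shannon divergence
$$\mathrm{JS}(p,p')=\frac{W(p)+W(p')}{2}-W\Bigl(\frac{p+p'}{2}\Bigr),$$
which does not depend on $E$. Our assumption gives $\mathrm{JS}(p,p')-\mathrm{JS}(q,q')\le1/5$.

The divergence does not increase when outcomes are merged. Merge all vertices other than $x_2$ and put $c=(1-\alpha)/2$. By concavity of $h$,
$$\mathrm{JS}(p,p')\ge h(c/2)-\tfrac12h(c)\ge(1-\alpha)h(1/4)-\tfrac12\ge0.311-\alpha . \tag{2}$$
The divergence is also at most half the $\ell_1$-distance [9], so
$$\mathrm{JS}(q,q')\le1-\min(q_w,q'_w)\le2\theta-\alpha .$$
The difference is at least $0.311-2/19>1/5$, a contradiction. ∎

**Example 10.** A decomposition of the point $(x,y)$ of the unit square into vertices is a joint distribution of two bits with means $x$ and $y$. Its entropy lies between $\max(h(x),h(y))$ and $h(x)+h(y)$. Any two decompositions therefore differ by at most one bit. The same is true for iterated pyramids over the square, because the state determines the weights of the added vertices. So the constant in Theorem 9 is optimal within a factor ten in every dimension $d\ge2$.

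**Example 11.** There is no such margin among general non-spectral sets. Take smooth strictly convex planar sets that are not centrally symmetric and that converge to a disc. Their orthogonal decompositions have at most two terms. A spectral set with this property is centrally symmetric [8, Theorem 10], so none of them is spectral. However, every limit of orthogonal pairs is an antipodal pair of the disc. The largest distance between two spectra of one state therefore tends to zero, and so does the largest difference in entropy.

## Almost local regret functions

Let $F$ be a continuous convex function on $C$. We use the regret function of [1] in the form given in [8],
$$D_F(s,s')=F(s)-F(s')-\lim_{\epsilon\downarrow0}\frac{F(s'+\epsilon(s-s'))-F(s')}{\epsilon}.$$

**Definition 12.** The regret $D_F$ is *local up to the factor $K$* if
$$D_F\bigl(s_0,(1-\lambda)s_0+\lambda s_1\bigr)\le K\,D_F\bigl(s_0,(1-\lambda)s_0+\lambda s_2\bigr)$$
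whenever $0<\lambda<1$ and the states $s_1,s_2$ are orthogonal to $s_0$.

For $K=1$ this is locality, with the arguments in the order used in the proofs of [1]. For information divergence on a simplex both regrets equal $\log\frac1{1-\lambda}$.

Let $(s_0,s_1)$ be an orthogonal pair and put $s_\lambda=(1-\lambda)s_0+\lambda s_1$. The *profile* of the pair is the concave function
$$g(\lambda)=(1-\lambda)F(s_0)+\lambda F(s_1)-F(s_\lambda).$$
For almost all $\lambda$ we have $D_F(s_0,s_\lambda)=g(\lambda)-\lambda g'(\lambda)$. Since $g(1)=0$, it follows that
$$g(\lambda)=\lambda\int_\lambda^1\frac{D_F(s_0,s_\tau)}{\tau^2}\,\mathrm d\tau . \tag{3}$$
The regret $\log\frac1{1-\lambda}$ corresponds to the profile $h$.

Extend $F$ to the positive cone by homogeneity, and put
$$J(x,y)=F(x)+F(y)-F(x+y)\ge0 .$$
We write $J(p,q)$ for $J(\bar p,\bar q)$. The next proof uses only a bounded number of splittings in each comparison, which keeps the constant independent of the dimension.

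**Lemma 13.** *Let $S,T$ be cells as in Theorem 2 with $\theta=1/50$. Then some basic pair in $S$ or $T$ has a profile with $\max|g-h|>1/200$.*

**Proof.** Assume the contrary, and for nonnegative numbers put
$$j(\mu,\nu)=(\mu+\nu)\log(\mu+\nu)-\mu\log\mu-\nu\log\nu .$$
Let $e,f\ge0$ be vectors with disjoint supports in one of the two cells. Write $e=e_0+e_1$ and $f=f_0+f_1$ according to the two parts of that cell. Then
$$J(e,f)=J(e_0,f_0)+J(e_1,f_1)+J(e_0+f_0,e_1+f_1)-J(e_0,e_1)-J(f_0,f_1).$$
The function $j$, applied to the total weights, obeys the same identity. Each term on the right involves multiples of a basic pair, so
$$\bigl|J(e,f)-j(|e|,|f|)\bigr|\le\eta\,(|e|+|f|),\qquad\eta=3/200. \tag{4}$$

In case (A) we may assume by symmetry that $|a|>1/100$. Since $\tilde p$ and $\tilde q$ represent the same element,
$$J(\tilde q,15a)-J(\tilde p-a,16a)+J(\tilde p-a,a)=0 .$$
All three pairs have disjoint supports. With $j$ in place of $J$, the left side equals $\kappa|a|$. So (4) gives $\kappa|a|\le\eta(3+30|a|)$. This implies $|a|\le0.045/4.94<1/100$, a contradiction.

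In case (B) we have $J(p,p')=J(q,q')$. Write $p'=e+f$, where $f$ is the weight $c=(1-\alpha)/2$ at $x_2$. Then
$$J(p,p')=J(p,e)+J(p+e,f)-J(e,f).$$
The first term is nonnegative, and (4) applies to the other two. With (2) we get
$$J(p,p')\ge2h(c/2)-h(c)-3\eta\ge2(0.311-\theta)-3\eta>0.53 .$$

For an upper bound put $m=q+q'$, and let $m^\tau$ be the restriction of $m$ to $\{r:q_r>\tau m_r\}$. Then $q=\int_0^1m^\tau\,\mathrm d\tau$ and $q'=\int_0^1(m-m^\tau)\,\mathrm d\tau$. The vectors $m^\tau$ and $m-m^\tau$ have disjoint supports, and one of them has weight at least $m_w\ge2-3\theta$. Convexity of $F$ and (4) give
$$J(q,q')\le\int_0^1J(m^\tau,m-m^\tau)\,\mathrm d\tau\le2h(3\theta/2)+2\eta<0.42 .$$
The two estimates contradict each other. ∎

**Theorem 14.** *Let $F$ be a continuous convex function on a polytope that is not a simplex. Then there are orthogonal states $s_0,s_1$ and $0<\lambda<1$ such that*
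$$\Bigl|D_F\bigl(s_0,(1-\lambda)s_0+\lambda s_1\bigr)-\log\frac1{1-\lambda}\Bigr|>\frac1{200}.$$

**Proof.** Otherwise (3) gives $|g(\lambda)-h(\lambda)|\le(1-\lambda)/200$ for every orthogonal pair, contrary to Lemma 13. ∎

Finally we remove the reference to the logarithm.

**Theorem 15.** *There is an absolute constant $K_0>1$ with the following property. If $F$ is a continuous strictly convex function on a polytope and $D_F$ is local up to the factor $K_0$, then the polytope is a simplex.*

**Proof.** Let $D_F$ be local up to the factor $K$ on a polytope that is not a simplex. As before we may assume that all proper faces are simplices. Put $\delta=K^7-1$. We show that $\delta$ exceeds a positive absolute constant.

Reversing an orthogonal pair reflects its profile about $1/2$. By (3), replacing either member of an orthogonal pair by another state orthogonal to the remaining member changes the profile by at most a factor $K$.

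Fix a vertex $r_0$, the cell $U$ of a facet containing it, and another vertex $r_1\in U$. Any ordered basic pair in a cell containing $r_0$ can be turned into $(r_0,r_1)$, and also into $(r_1,r_0)$, by at most seven replacements. Two lead to a pair of vertices, two more lead via $r_0$ to a pair in $U$, and three suffice within $U$ because $|U|\ge3$.

Let $g_0$ be the average of the profiles of $(r_0,r_1)$ and $(r_1,r_0)$. By strict convexity we can scale $F$ so that $g_0(1/2)=1$. Then $g_0$ is concave and symmetric with values in $[0,1]$, and
$$|g-g_0|\le\delta\quad\text{for every basic pair in every cell containing }r_0. \tag{5}$$
Put $k(\mu,\nu)=(\mu+\nu)\,g_0\bigl(\mu/(\mu+\nu)\bigr)$.

*The case $d\ge3$.* Take $r_0\in S\cap T$, with $S,T$ as in Lemma 13. Apply the identity
$$J(x,y)+J(x+y,z)=J(y,z)+J(x,y+z)$$
to positive multiples of three vertices of the facet in $U$. By (5),
$$\bigl|k(\mu,\nu)+k(\mu+\nu,\rho)-k(\nu,\rho)-k(\mu,\nu+\rho)\bigr|\le4\delta(\mu+\nu+\rho) \tag{6}$$
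for all $\mu,\nu,\rho>0$. Lee's theorem [10] states that $h$ is the only measurable symmetric function on $(0,1)$ with value $1$ at $1/2$ for which the left side of (6) vanishes identically.

Consequently there is an absolute $\delta_0>0$ such that (6) with $\delta\le\delta_0$ forces $|g_0-h|\le1/400$. Otherwise, take counterexamples with $\delta\to0$. They are concave and bounded, so a subsequence converges locally uniformly on $(0,1)$, and by Lee's theorem the limit is $h$. The functions are nonnegative and monotone on each half of $[0,1]$, and $h$ tends to zero at the endpoints. So the convergence is uniform, a contradiction.

If $\delta\le\min(\delta_0,1/400)$, then (5) now contradicts Lemma 13.

*The case $d=2$.* By Proposition 7 the polygon is not $\frac14$-tight. Suppose first that some cell is linearly dependent, and take $r_0$ in it. The cell consists of two parallel edges $[x,x']$ and $[y,y']$. We name the vertices so that
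$$(1-\lambda)x+\lambda y=(1-\lambda)x'+\lambda y'$$
for some $0<\lambda<1$. Evaluate $F$ at this point from the pairs $(x,y)$ and $(x',y')$, and take the average. Then evaluate it from the two midpoints of the edges, and split each midpoint into its endpoints. By (5) the second value is smaller by at least $1-3\delta$. Hence $\delta\ge1/3$.

Otherwise there is a fold $(\{y\},t,v,u)$ with $u\not\approx v$. Take $r_0=t$. In the expansion of $u$ in the basis $t,v,y$, the coefficient of $t$ is the value of a test, so it is at most $1$. The coefficient of $y$ is negative, because $u$ is a vertex different from $v$. After normalizing we get a state
$$s=\beta t+(1-\beta)v=\alpha y+(1-\alpha)u,\qquad\alpha,\beta\ge0,\qquad\tfrac14<\alpha+\beta\le1,$$
where the lower bound follows from $u\not\approx v$. The two cells have parts $\{y,v\},\{t\}$ and $\{y\},\{t,u\}$. The situation is symmetric under the exchange of $(t,v,\beta)$ and $(y,u,\alpha)$, so we assume $\alpha\le\beta$.

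Put $\mu=1-\alpha$ and compute $J(\mu t,s)$ in both cells. The function $k$ is concave and nonnegative, hence nondecreasing in each variable. The second cell gives
$$J(\mu t,s)=J(\mu t,\mu u)+J(\mu t+\mu u,\alpha y)-J(\mu u,\alpha y)\ge2\mu-5\delta .$$
The first cell gives
$$J(\mu t,s)\le k(\mu+\beta,1-\beta)-k(\beta,1-\beta)+3\delta .$$

If $\beta\le1/2$, then $k(\mu+\beta,1-\beta)\le\mu+1$ and $k(\beta,1-\beta)\ge2\beta$. Hence $8\delta\ge2\beta-\alpha\ge\beta>1/8$.

If $\beta>1/2$, we use that the concave function $\nu\mapsto k(\nu,1-\beta)-\nu$ has its maximum at $\nu=1-\beta$. The difference of the two values of $k$ is then at most $\mu$, so $8\delta\ge\mu\ge1/2$.

Thus in all cases $\delta>\min(\delta_0,1/400)$, and we may take $K_0=\bigl(1+\min(\delta_0,1/400)\bigr)^{1/7}$. ∎

Recall from [1] that an affine map $\Phi:C\to C$ is *sufficient* for $s_1,s_2$ if some affine map $\Psi:C\to C$ satisfies $\Psi(\Phi(s_i))=s_i$ for $i=1,2$. The sufficiency condition asks that such maps preserve the regret between the two states. Theorem 15 has no counterpart for this condition.

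**Example 16.** Let $C$ be a regular $n$-gon inscribed in the unit circle, and let $F(s)=\|s\|^2$, so that $D_F(s_1,s_2)=\|s_1-s_2\|^2$. An affine map of $C$ into itself sends a disc of radius $\cos(\pi/n)$ into the unit disc. Its linear part therefore has norm at most $1/\cos(\pi/n)$. Applying this to $\Phi$ and $\Psi$ gives
$$\cos^2\frac\pi n\le\frac{D_F(\Phi(s_1),\Phi(s_2))}{D_F(s_1,s_2)}\le\cos^{-2}\frac\pi n$$
whenever $\Phi$ is sufficient for $s_1\ne s_2$. So on these polygons sufficiency holds up to a factor that tends to $1$, while for every $n\ge4$ spectrality and locality fail by the fixed margins of Theorems 8, 9 and 15.
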